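# The Minimax Risk of Entropic CO-Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** CO-Optimal Transport (COOT) compares two data matrices through a coupling of their samples and a coupling of their features. These couplings can carry separate entropic penalties, with weights $\epsilon_1$ and $\epsilon_2$. We determine how much the penalties help when the COOT value must be estimated from a subsample. For datasets of arbitrary size with entries in $[0,1]$, a fixed loss $|\cdot|^p$ with $p\ge1$, and $n$ sampled rows, the minimax absolute error is
$$\tfrac14\,(1-2\epsilon_1\log n)_+\,(1-2\epsilon_2\log\log n)_+ + o(1),$$
uniformly in $(\epsilon_1,\epsilon_2)\in[0,1]^2$. When the features are sampled too, it is the larger of this expression and its transposed version. For the squared loss with only the feature coupling regularized, we also show that the error is $e^{1/(2\epsilon_2)}/\log n$ up to factors polynomial in $\epsilon_2$, once $\log n\ge e^{1/(2\epsilon_2)}$. Regularizing the features thus makes COOT estimable uniformly in the dimension, but at a doubly exponential sample size that no estimator avoids in the worst case.

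## 1 Introduction

Datasets that have to be compared are often described by different features, so that no cost between their samples is available. The Gromov-Wasserstein (GW) distance [2] handles this by comparing pairwise similarities. Redko, Vayer, Flamary and Courty [1] proposed CO-Optimal Transport (COOT), which works on the raw matrices and couples their rows and their columns simultaneously. It has since been extended to hypergraphs [3] and to unbalanced marginals [4].

The matrices given to COOT are usually samples from larger populations. The authors of [1] introduce one entropic penalty for each coupling, and they motivate this in part by the good sample complexity of entropic optimal transport (OT) [5]. Their domain adaptation experiments regularize only the feature coupling. Results on entropic OT do not say what this achieves: the samples are still matched by unregularized OT in high dimension, with a cost learned from the same data.

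In this work, we find the limit of what the two penalties can achieve on bounded data. We compute the minimax error of estimating the COOT value, with exact constants and up to a vanishing additive term. The two penalties act at different scales. With $n$ samples, the sample penalty takes effect at $\epsilon_1\approx1/\log n$ and the feature penalty at $\epsilon_2\approx1/\log\log n$, and their effects multiply. The lower bound applies to every estimator and already holds for binary data. For the squared loss with only the features regularized, we also determine the rate at which the error vanishes.

Section 2 defines the estimation problem and gives its minimax risk together with an optimal estimator. Section 3 relates these results to earlier work. Section 4 treats regularization of the feature coupling alone. All proofs are in the supplementary materials.

## 2 Estimating CO-Optimal Transport

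**Notations.** Logarithms are natural, $x_+=\max(x,0)$ and $\varphi(x)=x\log x$. We write $\Pi(w,w')$ for the set of couplings of two probability vectors, and discard points of zero weight. A coupling $\pi$ has density $q_\pi=\pi/(w\otimes w')$, and we set
$$I(\pi)=\mathbb E_{w\otimes w'}\,\varphi(q_\pi),\qquad \chi(\pi)=\mathbb E_{w\otimes w'}\,q_\pi^2 .$$
The nuclear norm of an operator, the sum of its singular values, is $\|\cdot\|_*$.

### 2.1 The estimation problem

A *dataset* is a triple $\mathcal D=(X,w,v)$. Here $X\in[0,1]^{S\times T}$ for finite sets $S$ of samples and $T$ of features, and $w,v$ are probability vectors on $S,T$. Fix $p\ge1$. For two datasets and couplings $\pi\in\Pi(w,w')$ and $\rho\in\Pi(v,v')$, let
$$\ell(\pi,\rho)=\sum_{s,s',t,t'}|X_{st}-X'_{s't'}|^p\,\pi_{ss'}\rho_{tt'},\qquad J_\epsilon(\pi,\rho)=\ell(\pi,\rho)+\epsilon_1I(\pi)+\epsilon_2I(\rho).$$
The entropic COOT value of [1] is $\mathrm{COOT}_\epsilon(\mathcal D,\mathcal D')=\min_{\pi,\rho}J_\epsilon(\pi,\rho)$. It lies in $[0,1]$. Either penalty may be zero.

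From each dataset we draw $n$ rows and $d$ columns according to their weights, all independently. We observe the two resulting $n\times d$ matrices. With uniform weights, they form datasets $\widehat{\mathcal D},\widehat{\mathcal D}'$. We write $d=\infty$ when only the rows are sampled, so that all features are kept and their weights are known. The minimax risk is
$$R_{n,d}(\epsilon_1,\epsilon_2)=\inf_{\widehat C}\ \sup_{\mathcal D,\mathcal D'}\ \mathbb E\,\big|\widehat C-\mathrm{COOT}_\epsilon(\mathcal D,\mathcal D')\big| .$$
The infimum is over all estimators, possibly randomized. The supremum is over datasets of all sizes. The risk is nonincreasing in $n$. By simulating the column sampling, and by transposing, we also have
$$R_{n,\infty}\le R_{n,d},\qquad R_{n,d}(\epsilon_1,\epsilon_2)=R_{d,n}(\epsilon_2,\epsilon_1). \tag{1}$$

### 2.2 The minimax risk

Define
$$G_n(\epsilon_1,\epsilon_2)=\tfrac14(1-2\epsilon_1\log n)_+(1-2\epsilon_2\log\log n)_+,\qquad G_{n,d}=\max\{G_n(\epsilon_1,\epsilon_2),\,G_d(\epsilon_2,\epsilon_1)\}.$$

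**Proposition 1 (Minimax risk of COOT).** *Fix $p\ge1$. Uniformly in $(\epsilon_1,\epsilon_2)\in[0,1]^2$,*
$$R_{n,\infty}(\epsilon_1,\epsilon_2)=G_n(\epsilon_1,\epsilon_2)+o(1)\quad\text{as }n\to\infty,$$
$$R_{n,d}(\epsilon_1,\epsilon_2)=G_{n,d}+o(1)\quad\text{as }\min(n,d)\to\infty .$$
*The lower bound in the first formula holds already for binary datasets with $O(\log n\,\log\log n)$ uniformly weighted features.*

For example, fix an accuracy $\delta\in(0,1/4)$ and let $\varepsilon\to0$. The least $n$ with $R_{n,\infty}\le\delta$ behaves as follows.

| $(\epsilon_1,\epsilon_2)$ | Least sample size |
|---|---|
| $(0,0)$ | no $n$ suffices |
| $(0,\varepsilon)$ | $\log\log n=(1-4\delta+o(1))/(2\varepsilon)$ |
| $(\varepsilon,0)$ or $(\varepsilon,\varepsilon)$ | $\log n=(1-4\delta+o(1))/(2\varepsilon)$ |

**Illustration of the lower bound.** We describe informally why the two factors multiply. Suppose that $a=2\epsilon_1\log n$ and $b=2\epsilon_2\log\log n$ are below one. Take slightly more than $n$ random binary rows on slightly more than $\log n$ features. If both datasets use the same rows, matching the rows and the features costs about $(a+b)/2$. If they use different rows, the value is about $1/2$. A sample of size $n$ cannot tell these cases apart when the row weights are chosen suitably. This hides a gap of $(1-a-b)/2$.

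A larger gap can be hidden by moving a mass $b$ to a few rows that both datasets share in either case. Matching these rows gains $b/2$, which just pays for matching the features, so the second value stays at $1/2$. The first value drops to $((1-b)a+b)/2$, since less mass has to be matched at the high price. The gap becomes $(1-a)(1-b)/2$, and every estimator errs by half of it.

### 2.3 An optimal estimator

**Proposition 2 (A shifted plug-in estimator is optimal).** *Let $\tilde\epsilon=\big(\epsilon_1+\frac{\log^2d}{d},\ \epsilon_2+\frac{\log^2n}{n}\big)$ and*
$$\widehat C=\mathrm{COOT}_{\tilde\epsilon}(\widehat{\mathcal D},\widehat{\mathcal D}')-G_{n,d}.$$
*For fixed $p\ge1$, the risk of $\widehat C$ is at most $G_{n,d}+o(1)$ as $\min(n,d)\to\infty$, uniformly over datasets and $\epsilon\in[0,1]^2$.*

The proof shows that the bias of the first term lies in $[-o(1),\,2G_{n,d}+o(1)]$. The estimator uses the global minimum of a non-convex problem, and we make no claim about its computational cost.

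## 3 Relation with other estimation problems

**Entropic OT and Gromov-Wasserstein.** At fixed regularization, the entropic OT value can be estimated at rate $n^{-1/2}$ [5, 6]. Rigollet and Stromme [7] obtain dimension-free bounds for bounded data, with constants exponential in the inverse regularization. The joint minimax dependence on $n$ and the regularization on a Euclidean cube is studied in [8]. For GW between Euclidean distributions, empirical convergence rates are given in [9, 10] and minimax rates in [11]. These problems involve a single coupling, so the interaction between two penalties does not arise in them. We know of no earlier minimax lower bound for COOT.

**Distribution testing and subsampling.** Our proofs use several known ideas. Hiding the overlap of two distributions by Poissonization and moment matching comes from distribution testing and functional estimation [12, 13]. Replacing a distribution by one with a random support was used for Wasserstein lower bounds in [14]. Lemma 5 is a relative of subsampling theorems for dense constraint satisfaction problems [15, 16]. Its proof combines the conditioning argument of [17] with sample compression [18]. The repair of marginals in Lemmas 1 and 4 follows [19], and the averaging in Lemma 3 is a one-sided form of the block approximation of [20].

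## 4 Regularizing only the feature coupling

We now take $p=2$ and $\epsilon_1=0<\epsilon_2$, the pattern of penalties used for heterogeneous domain adaptation in [1]. Proposition 1 shows that the risk tends to zero for fixed $\epsilon_2$. The next result gives the rate.

**Proposition 3 (Rate with one penalty).** *Let $p=2$. There are universal constants $c,C>0$ such that, for all $\varepsilon\in(0,1]$ and all $n$ with $\log n\ge e^{1/(2\varepsilon)}$,*
$$c\,\varepsilon\,\frac{e^{1/(2\varepsilon)}}{\log n}\ \le\ R_{n,\infty}(0,\varepsilon)\ \le\ C\,\varepsilon^{-5/2}\,\frac{e^{1/(2\varepsilon)}}{\log n}.$$
*The plug-in estimator $\mathrm{COOT}_{(0,\varepsilon)}(\widehat{\mathcal D},\widehat{\mathcal D}')$ satisfies the upper bound. The lower bound holds for binary datasets with at most $128\log n$ features.*

In particular, for fixed $\varepsilon$, accuracy $\delta\to0$ takes $\exp(\Theta(1/\delta))$ samples.

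The upper bound holds because a regularized feature coupling has bounded effective rank. For $\rho\in\Pi(v,v')$, let $Q_\rho:L^2(v')\to L^2(v)$ be the barycentric map $(Q_\rho g)(t)=\sum_{t'}\rho_{tt'}g(t')/v_t$.

**Proposition 4 (Effective rank of an entropic coupling).** *Let $\rho$ be the entropic OT plan, for the squared distance and regularization $\varepsilon\in(0,1]$, between two finite weighted families of points in a Euclidean ball of radius $1/2$. Then, in every dimension,*
$$\|Q_\rho\|_*\le 4\,(7/\varepsilon)^{5/2}\,e^{1/(2\varepsilon)} .$$

The exponential factor is optimal. If both families consist of the same $k$ orthogonal vectors of norm $1/2$ with uniform weights, then $\|Q_\rho\|_*=k/(1+(k-1)e^{-1/(2\varepsilon)})$, which tends to $e^{1/(2\varepsilon)}$.

## 5 Discussion and conclusion

We determined the worst-case error of estimating entropic COOT on bounded data, up to a vanishing term. Either penalty makes estimation possible uniformly in the size of the data. The sample penalty alone needs exponentially many samples in its inverse, and the feature penalty alone needs doubly exponentially many. Any better guarantee must restrict the data, for instance by keeping the number of features well below $\log n$.

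These results concern the optimal value in the worst case. They do not address recovery of the couplings, or the particular datasets used in [1]. The $o(1)$ term in Proposition 1 is not quantified, and the correct power of $\varepsilon$ in Proposition 3 remains open.

---

# Supplementary materials

Section A proves Proposition 2 and then Proposition 1. Section B proves Proposition 4 and then Proposition 3. We write $H$ for the binary entropy and $\mathrm{MI}$ for mutual information. Lemmas 1–5 also hold with samples and features exchanged.

## A Proofs from Section 2

### A.1 Modifying a coupling

Let $q_0\ge0$ be the density, with respect to $w\otimes w'$, of a matrix of mass $1-\theta$ whose marginals are at most $w$ and $w'$. The missing marginals have densities $u,u'$ with values in $[0,1]$ and mean $\theta$. The *completion* of $q_0$ is the coupling with density $q_0+uu'/\theta$, or $q_0$ if $\theta=0$.

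**Lemma 1.** *The completion $\tilde\pi$ satisfies $\chi(\tilde\pi)\le2\,\mathbb Eq_0^2+2$ and $I(\tilde\pi)\le\mathbb E\varphi(q_0)+2H(\theta)$.*

*Proof.* Put $q_1=uu'/\theta$. Then $\mathbb Eq_1^2\le1$, which gives the first bound. Next,
$$\varphi(q_0+q_1)=\varphi(q_0)+\varphi(q_1)+(q_0+q_1)\,H\!\Big(\frac{q_1}{q_0+q_1}\Big).$$
The last term has mean at most $H(\theta)$, by Jensen's inequality under $\tilde\pi$. Since $q_1\le1/\theta$, we also have $\mathbb E\varphi(q_1)\le\theta\log(1/\theta)\le H(\theta)$. ∎

**Lemma 2 (Truncation).** *Let $M\ge1$, $\eta\in(0,1)$ and $\theta=\pi\{q_\pi>M\}$. Let $\pi^M$ be the completion of $q_\pi\mathbf 1\{q_\pi\le M\}$. Then $\chi(\pi^M)\le2M+2$,*
$$I(\pi^M)\le I(\pi)-(1-\eta)\,\mathbb E\big[\varphi(q_\pi)\mathbf 1\{q_\pi>M\}\big]+2M^{-\eta/2},$$
*and $\ell(\pi^M,\rho)\le\ell(\pi,\rho)+\theta/2$ for every $\rho$.*

*Proof.* The bound on $\chi$ follows from Lemma 1. The inequality $H(\theta)\le\lambda\theta+\log(1+e^{-\lambda})$, with $\lambda=\frac\eta2\log M$, gives $2H(\theta)\le\eta\theta\log M+2M^{-\eta/2}$. Since $\theta\log M\le\mathbb E[\varphi(q_\pi)\mathbf 1\{q_\pi>M\}]$, Lemma 1 gives the bound on $I$.

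The completion replaces a part of $\pi$ of mass $\theta$ by the independent coupling of the marginals of that part. It therefore suffices to show that making two $[0,1]$-valued variables independent increases $\mathbb E|Y-Y'|^p$ by at most $1/2$. We have
$$|y-y'|^p=\int\big(\mathbf 1\{y\le x,\ y'>x'\}+\mathbf 1\{y'\le x,\ y>x'\}\big)\,d\nu(x,x').$$
Here $\nu$ is the probability measure on $\{0\le x\le x'\le1\}$ with density $p(p-1)(x'-x)^{p-2}$ if $p>1$, and the uniform measure on the diagonal if $p=1$. The claim follows because $\mathbb P(E)\mathbb P(F)-\mathbb P(E\cap F)\le1/4$ for all events $E,F$. ∎

Given a partition of $S'$, the *coarsening* $\bar\pi$ of $\pi$ is obtained by drawing $(s,s')\sim\pi$ and then redrawing $s'$ from $w'$ conditioned on its cell. It is again a coupling.

**Lemma 3 (Coarsening).**

1. *If the partition has at most $N$ cells, then $\chi(\bar\pi)\le\min\{\chi(\pi),N\}$ and $I(\bar\pi)\le\min\{I(\pi),\log N\}$.*
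2. *For $r>0$, the image of the unit ball under $Q_\rho$ can be partitioned into $N$ sets of diameter at most $4r$, where $\log N\le2\min\{\|Q_\rho\|_*/r,\ \chi(\rho)/r^2\}$.*
3. *For $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $p$, with the following property. Every $\rho$ admits a partition of $S'$ into at most $\exp(C_\eta\chi(\rho))$ cells such that $\ell(\bar\pi,\rho)\le\ell(\pi,\rho)+\eta$ for all $\pi$.*

*Proof.* (1) For $s'$ in a cell $B$, the density of $\bar\pi$ is $\pi(B\mid s)/w'(B)$. This is a conditional expectation of $q_\pi$, so neither $I$ nor $\chi$ increases. Moreover,
$$\chi(\bar\pi)=\sum_B\frac{\mathbb E_s\,\pi(B\mid s)^2}{w'(B)}\le\sum_B\frac{\mathbb E_s\,\pi(B\mid s)}{w'(B)}\le N,$$
and $I\le\log\chi$ by Jensen's inequality.

(2) The singular values $\sigma_j$ of $Q_\rho$ satisfy $\sum_j\sigma_j^2=\chi(\rho)$. Every point of the image is within $r$ of the ellipsoid $E$ with semiaxes $\{\sigma_j:\sigma_j>r\}$. Take a maximal $r$-separated subset of $E$. In the span of $E$, the open balls of radius $r/2$ around its points are disjoint and lie in $\frac32E$. Its size $N$ therefore satisfies
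$$\log N\le\sum_{\sigma_j>r}\log(3\sigma_j/r)\le2\sum_{\sigma_j>r}\sigma_j/r,$$
which implies both bounds. Assign each point of the image to a point of this subset within distance $2r$.

(3) Let $m=\lceil4p/\eta\rceil$ and $r=\eta/(8m)$. For $1\le j\le m$, the function $g_{j,s'}(t')=|j/m-X'_{s't'}|^p$ lies in the unit ball of $L^2(v')$. Put two rows in the same cell if, for every $j$, their vectors $Q_\rho g_{j,s'}$ lie in the same set from (2). This gives at most $\exp(2m\chi(\rho)/r^2)$ cells.

Round each entry of $X$ to some $j/m$ within distance $1/m$. Then $\sum_{t,t'}|X_{st}-X'_{s't'}|^p\rho_{tt'}$ is within $p/m$ of
$$\sum_j\big\langle\mathbf 1\{X_{s\cdot}\text{ is rounded to }j/m\},\ Q_\rho g_{j,s'}\big\rangle_{L^2(v)} .$$
It thus varies by at most $2p/m+4mr\le\eta$ as $s'$ ranges over a cell. ∎

### A.2 The effect of sampling

**Lemma 4.** *Let $\epsilon\in[0,2]^2$ and $0<\gamma\le1/2$. If $\chi(\pi)\le\gamma^2n$ and $\chi(\rho)\le\gamma^2d$, where $d=\infty$ is allowed, then*
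$$\mathbb E\,\mathrm{COOT}_\epsilon(\widehat{\mathcal D},\widehat{\mathcal D}')\le J_\epsilon(\pi,\rho)+14H(\gamma).$$

*Proof.* Let $s_i,s'_j$ be the sampled rows and $q_{ij}=q_\pi(s_i,s'_j)$. The row averages $r_i$ and column averages $c_j$ of $(q_{ij})$ have mean one and variance at most $\gamma^2$. Hence $\mathbb E(r_i-1)_+$ and $\mathbb E(c_j-1)_+$ are at most $\gamma/2$.

Put $\lambda_{ij}=1/(\max(1,r_i)\max(1,c_j))$. The matrix $(\lambda_{ij}q_{ij})$ has row and column averages at most one. Let $\hat\pi$ be its completion for uniform weights, and let $\theta$ be the missing mass. We have
$$1-\lambda_{ij}\le\Big(1-\frac1{\max(1,r_i)}\Big)+\Big(1-\frac1{\max(1,c_j)}\Big).$$
So the averages over $(i,j)$ of $1-\lambda_{ij}$ and of $(1-\lambda_{ij})q_{ij}$ both have expectation at most $\gamma$. In particular $\mathbb E\theta\le\gamma$. Also $\varphi(\lambda q)\le\lambda\varphi(q)\le\varphi(q)+1-\lambda$ for $\lambda\in(0,1]$. Lemma 1 and the concavity of $H$ now give
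$$\mathbb EI(\hat\pi)\le I(\pi)+\gamma+2H(\gamma).$$

Construct $\hat\rho$ in the same way from the sampled columns, or take $\hat\rho=\rho$ if $d=\infty$. The masses added by completion contribute at most $2\gamma$ to the expected loss. The remaining loss is at most the loss computed with the unscaled sampled densities, whose expectation is $\ell(\pi,\rho)$. The total excess is at most $6\gamma+8H(\gamma)\le14H(\gamma)$. ∎

**Lemma 5.** *Let $d=\infty$, $n\ge3$, $\epsilon_1\ge0$ and $\epsilon_2>0$. Then*
$$\mathbb E\,\mathrm{COOT}_\epsilon(\widehat{\mathcal D},\widehat{\mathcal D}')\ge\mathrm{COOT}_\epsilon(\mathcal D,\mathcal D')-5\Big(\frac{\log n}{\epsilon_2n}\Big)^{1/4}.$$

*Proof.* Let $Z=(s_1,\dots,s_n,s'_1,\dots,s'_n)$ be the sampled rows. Put $\Phi(\rho)=\min_\pi\{\ell(\pi,\rho)+\epsilon_1I(\pi)\}$, and let $\Phi_Z(\rho)$ be the same quantity for the sampled datasets.

*A fixed feature coupling.* Fix $\rho$. Given $Z$, draw $(i,j)$ from a minimizer $\pi_Z$ for $\Phi_Z(\rho)$. The law $\pi$ of $(s_i,s'_j)$ belongs to $\Pi(w,w')$, and its loss is the expected loss of $\pi_Z$. Drawing $(i,j)$ uniformly would give the law $w\otimes w'$, so data processing yields $I(\pi)\le\mathbb EI(\pi_Z)$. Thus $\Phi(\rho)\le\mathbb E\Phi_Z(\rho)$. Changing one entry of $Z$ changes $\Phi_Z(\rho)$ by at most $1/n$. The bounded differences inequality then gives
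$$\mathbb E\exp\big(\lambda(\Phi(\rho)-\Phi_Z(\rho))\big)\le\exp\big(\lambda^2/(4n)\big)\qquad(\lambda\ge0). \tag{2}$$

*Replacing the optimal feature coupling.* Let $(\hat\pi,\hat\rho)$ be an optimal pair for the sampled datasets, chosen as a function of $Z$. The optimal value is at most one, so $I(\hat\rho)\le1/\epsilon_2$. Given $Z$, draw independently $B\sim\hat\rho$ and $(i_1,j_1),\dots,(i_m,j_m)\sim\hat\pi$. Put $A_r=(i_r,j_r,s_{i_r},s'_{j_r})$. Then
$$\mathrm{MI}(B;A_1,\dots,A_m)\le\mathrm{MI}(B;Z)\le\mathbb EI(\hat\rho)\le1/\epsilon_2 .$$
By the chain rule, there is $l<m$ such that $W=(A_1,\dots,A_l)$ satisfies $\mathrm{MI}(B;A_{l+1}\mid W)\le1/(\epsilon_2m)$.

The conditional law of $B$ given $W$ is $\rho_W=\mathbb E[\hat\rho\mid W]\in\Pi(v,v')$. By convexity, $\mathbb EI(\rho_W)\le\mathbb EI(\hat\rho)$. The expected loss of $(\hat\pi,\hat\rho)$ is the mean of a $[0,1]$-valued function of $(A_{l+1},B)$. The expected loss of $(\hat\pi,\rho_W)$ is the mean of the same function when $A_{l+1}$ and $B$ are made independent given $W$. Pinsker's inequality therefore yields
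$$\mathbb E\,\mathrm{COOT}_\epsilon(\widehat{\mathcal D},\widehat{\mathcal D}')\ge\mathbb E\big[\Phi_Z(\rho_W)+\epsilon_2I(\rho_W)\big]-(2\epsilon_2m)^{-1/2}. \tag{3}$$

*Compression.* Fix a list $\mathcal L$ of $l$ index pairs. Let $\rho_{\mathcal L}$ be the value of $\rho_W$ determined by $\mathcal L$ and the entries of $Z$ at these indices. Use $v\otimes v'$ if that value of $W$ has probability zero. Resampling these at most $2l$ entries makes the sample independent of $\rho_{\mathcal L}$, and changes $\Phi_Z(\rho_{\mathcal L})$ by at most $2l/n$. Hence $\Phi(\rho_{\mathcal L})-\Phi_Z(\rho_{\mathcal L})-2l/n$ satisfies the moment bound in (2). Taking the maximum over the $n^{2l}$ lists gives
$$\mathbb E\big[\Phi(\rho_W)-\Phi_Z(\rho_W)\big]\le\frac{2l}n+\sqrt{\frac{2l\log n}{n}} .$$
Insert this in (3) and use $\Phi(\rho_W)+\epsilon_2I(\rho_W)\ge\mathrm{COOT}_\epsilon(\mathcal D,\mathcal D')$. Choose $m=\lceil\sqrt{n/(\epsilon_2\log n)}\,\rceil$. With $x=(\log n/(\epsilon_2n))^{1/4}$, the total error is at most $x+2x^2+\sqrt2\,x$. This is at most $5x$ if $x\le1$, and the lemma is trivial otherwise. ∎

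### A.3 Proof of Proposition 2

Fix $\eta\in(0,1)$. All $o(1)$ terms tend to zero as $\min(n,d)\to\infty$, uniformly over the datasets and $\epsilon\in[0,1]^2$. Write $C^\star=\mathrm{COOT}_\epsilon(\mathcal D,\mathcal D')$ and $\widetilde C=\mathrm{COOT}_{\tilde\epsilon}(\widehat{\mathcal D},\widehat{\mathcal D}')$.

Put $M=n^{1-\eta}$ and $M'=d^{1-\eta}$. Call a pair $(\tilde\pi,\tilde\rho)$ *admissible* if $\chi(\tilde\pi)\le2M+2$ and $\chi(\tilde\rho)\le2M'+2$. Let $C^\star+\Delta$ be the minimum of $J_\epsilon$ over admissible pairs. We first show that
$$\Delta\le2G_{n,d}+3\eta+o(1). \tag{4}$$

Let $K=\min\{(\log n)^{1-\eta},M'\}$ and
$$a=\min\{1,2(1-\eta)\epsilon_1\log M\},\quad b=\min\{1,2(1-\eta)\epsilon_2\log K\},\quad b'=\min\{1,2(1-\eta)\epsilon_2\log M'\}.$$
Take an optimal pair $(\pi,\rho)$, and set
$$\theta=\pi\{q_\pi>M\},\qquad\zeta=\rho\{q_\rho>M'\},\qquad\psi=\rho\{q_\rho>K\}\ge\zeta .$$

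*First candidate.* By Lemma 2, the pair $(\pi^M,\rho^{M'})$ is admissible and
$$2\Delta\le\theta(1-a)+\zeta(1-b')+o(1). \tag{5}$$

*Second candidate, when $a<1$.* In this case $\epsilon_1=O(1/\log n)$. Let $\bar\pi$ be the coarsening of $\pi$ given by Lemma 3(3) for $\rho^K$. The logarithm of the number of cells is at most $C_\eta(2K+2)=o(\log n)$. So $(\bar\pi,\rho^K)$ is admissible for large $n$, and $\epsilon_1I(\bar\pi)=o(1)$. On the other hand, $\varphi\ge-1$ gives
$$\epsilon_1I(\pi)\ge\epsilon_1(\theta\log M-1)\ge a\theta/2-o(1).$$
We also have $\mathbb E[\varphi(q_\rho)\mathbf 1\{q_\rho>K\}]\ge\zeta\log M'+(\psi-\zeta)\log K$. Lemma 2 thus yields
$$\begin{aligned}2\Delta&\le\psi-\zeta b'-(\psi-\zeta)b-a\theta+2\eta+o(1)\\&\le\zeta(1-b')+(1-\zeta)(1-b)-a\theta+2\eta+o(1).\end{aligned} \tag{6}$$

*Combining the candidates.* Add $a$ times (5) to $1-a$ times (6), using (5) alone if $a=1$. The terms in $\theta$ cancel, and
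$$2\Delta\le\max\{1-b',\ (1-a)(1-b)\}+2\eta+o(1).$$
If $K=M'$, the maximum is its first term. Otherwise $\log K=(1-\eta)\log\log n$. Since $\min\{1,(1-\eta)^2x\}\ge\min\{1,x\}-2\eta$ for $x\ge0$, both cases give
$$2\Delta\le\max\{(1-2\epsilon_2\log d)_+,\ 4G_n(\epsilon_1,\epsilon_2)\}+6\eta+o(1). \tag{7}$$
Exchanging samples and features gives also
$$2\Delta\le\max\{(1-2\epsilon_1\log n)_+,\ 4G_d(\epsilon_2,\epsilon_1)\}+6\eta+o(1). \tag{8}$$
By symmetry, assume $n\ge d$. If $2\epsilon_1\log n\ge1$, then (8) implies (4). Otherwise $2\epsilon_1\log\log d\le\log\log n/\log n=o(1)$. Then $(1-2\epsilon_2\log d)_+=4G_d(\epsilon_2,\epsilon_1)+o(1)$, and (7) implies (4).

*The bias.* Take a best admissible pair. Apply Lemma 3(3) to its sample coupling, and then to its feature coupling. The resulting pair $(\tilde\pi,\tilde\rho)$ is admissible, and $J_\epsilon$ has increased by at most $2\eta$. Moreover,
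$$I(\tilde\pi)\le C_\eta(2M'+2),\qquad I(\tilde\rho)\le C_\eta(2M+2).$$
Hence $J_{\tilde\epsilon}(\tilde\pi,\tilde\rho)=J_\epsilon(\tilde\pi,\tilde\rho)+o(1)$. Lemma 4, with $\gamma=o(1)$, and (4) give
$$\mathbb E\widetilde C\le C^\star+2G_{n,d}+5\eta+o(1).$$
For the other direction, apply Lemma 5 to the rows. Then, conditionally on the rows, apply it to the columns. Since $\mathrm{COOT}_{\tilde\epsilon}\ge\mathrm{COOT}_\epsilon$,
$$\mathbb E\widetilde C\ge C^\star-5(\log n)^{-1/4}-5(\log d)^{-1/4}.$$

*The variance.* Changing one sampled row changes $\widetilde C$ by at most $1/n$, and changing one column changes it by at most $1/d$. The Efron–Stein inequality gives $\operatorname{Var}\widetilde C\le1/n+1/d$. Therefore $\mathbb E|\widetilde C-G_{n,d}-C^\star|\le G_{n,d}+5\eta+o(1)$. As $\eta$ is arbitrary, the proposition follows. ∎

### A.4 Proof of Proposition 1

Proposition 2 gives the upper bound on $R_{n,d}$. For $R_{n,\infty}$, use (1) with $d\ge n$ so large that $G_d(\epsilon_2,\epsilon_1)\le G_n(\epsilon_1,\epsilon_2)$. Such a $d$ exists because $G_d$ eventually vanishes unless $\epsilon=(0,0)$, and in that case both terms equal $1/4$. By (1), it remains only to prove the lower bound on $R_{n,\infty}$.

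We use the standard two-prior bound. Let $0\le c_0<c_1\le1$. Suppose that the COOT value is at most $c_0$ under one prior and at least $c_1$ under another, each except with probability $\kappa$. Suppose that the two laws of the observations are within total variation distance $\tau$. Then
$$R_{n,\infty}\ge\tfrac12(c_1-c_0)(1-\tau)-\kappa. \tag{9}$$
Indeed, we may assume $\widehat C\in[0,1]$. We then integrate $(\widehat C-c_0)_++(c_1-\widehat C)_+\ge c_1-c_0$ against the common part of the two laws.

**Lemma 6.** *For every $\eta>0$ and integer $m\ge2$, there are $\Lambda<\infty$ and two finitely supported laws $P_0,P_1$ of a pair $(U,V)\in[0,\Lambda]^2$ with equal mixed moments up to total degree $m$, such that*
$$\mathbb EU=\mathbb EV=1,\qquad\mathbb E_{P_0}|U-V|\le\eta,\qquad\mathbb E_{P_1}\min(U,V)\le\eta .$$

*Proof.* The laws $\mu_0=\delta_{(1,1)}$ and $\mu_1=\frac12(\delta_{(2,0)}+\delta_{(0,2)})$ have equal moments of degrees zero and one. Monomials of degree at most $m$ are linearly independent on the grid $\{0,\dots,m\}^2$. So for each $2\le j\le m$ there is a signed measure $\sigma_j$ on this grid whose moments of degree $j$ are those of $\mu_1-\mu_0$, and whose other moments of degree at most $m$ vanish.

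For $\lambda\ge1$, dilate the support of $\sigma_j$ by $\lambda$, multiply its weights by $\lambda^{-j}$, and sum over $j$. The resulting measure $\sigma=\sigma^+-\sigma^-$ has the moments of $\mu_1-\mu_0$ up to degree $m$. It also satisfies $\int(1+x+y)\,d|\sigma|(x,y)=O(1/\lambda)$. Thus $\mu_0+\sigma^+$ and $\mu_1+\sigma^-$ have equal moments up to degree $m$. Normalize them by their common mass, and divide each coordinate by its common mean. These factors are $1+O(1/\lambda)$, so a large $\lambda$ gives the result. ∎

For $k$ a power of two, let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, so that $\sum_jh_jh_j^\top=k\,\mathrm{Id}$.

**Lemma 7.** *If $2k^2N^2e^{-\eta^2k/2}<1$, there are $z_1,\dots,z_N\in\{\pm1\}^k$ with the following property. For every permutation matrix $Q$ there is a set $E_Q$ of at most $2k$ indices such that*
$$\langle z_i,Qz_{i'}\rangle\le\eta k,\qquad\langle z_i,Qh_j\rangle\le\eta k,\qquad\langle h_j,Qz_i\rangle\le\eta k$$
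*for all $i,i'\notin E_Q$ and all $j$, where $i\ne i'$ in the first inequality.*

*Proof.* Draw the $z_i$ independently and uniformly, and fix $Q$. Call a pair $\{i,i'\}$ bad if the first inequality fails in some order. Call a singleton $\{i\}$ bad if one of the other two fails for some $j$. By Hoeffding's inequality, each of these at most $N^2$ sets is bad with probability at most $2ke^{-\eta^2k/2}$. These events are independent for disjoint sets. The probability that some $Q$ has $k$ disjoint bad sets is therefore at most $k!\,(2kN^2e^{-\eta^2k/2})^k<1$. Fix an outcome with no such $Q$, and let $E_Q$ be the union of a maximal disjoint family of bad sets. ∎

**The construction.** By passing to subsequences, it suffices to consider $n\to\infty$ and $\epsilon=\epsilon(n)$ with
$$2\epsilon_1\log n\to a<1,\qquad2\epsilon_2\log\log n\to b<1,$$
and to prove $\liminf R_{n,\infty}\ge(1-a)(1-b)/4$.

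Fix a small $\eta>0$. Let $N=\lceil n^{1+\eta}\rceil$, and let $k$ be the smallest power of two that is at least $\log n\,\log\log n$. Lemma 7 applies for large $n$. Take $P_0,P_1$ from Lemma 6 with $m>1/\eta$.

Both datasets have $k$ uniformly weighted features and the rows $h_1,\dots,h_k,z_1,\dots,z_N$. A sign $x$ represents the entry $(1+x)/2$. Under prior $r\in\{0,1\}$, draw independent pairs $(U_i,V_i)\sim P_r$ and set
$$w(h_j)=w'(h_j)=\frac bk,\qquad w(z_i)=\frac{(1-b)U_i}{\sum_lU_l},\qquad w'(z_i)=\frac{(1-b)V_i}{\sum_lV_l}.$$
Both sums are $N(1+o(1))$ in probability. If a sum vanishes, spread the mass $1-b$ uniformly. The matrix $Q=k\rho$ is doubly stochastic, and for every $p$,
$$\ell(\pi,\rho)=\frac12-\frac12\sum_{x,x'}\pi(x,x')\,\frac{\langle x,Qx'\rangle}{k}. \tag{10}$$

**The priors are indistinguishable.** Put $\lambda=2n/N$. Given the weights, consider independent Poisson counts with means $\lambda U_i$ and $\lambda V_i$. For one index $i$, the probability of a given pair of counts is the expectation of a power series in $(\lambda U,\lambda V)$. The terms of degree at most $m$ have equal expectations under $P_0$ and $P_1$. Over all pairs of counts, the absolute values of the terms of degree $j$ sum to $(2\lambda(U+V))^j/j!\le(4\lambda\Lambda)^j/j!$. The two laws of the whole array of counts are thus within total variation distance $O(N\lambda^{m+1})=O(n^{1-\eta m})=o(1)$.

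With probability tending to one, the counts of each dataset total at least $n$. Listing the counted indices in uniformly random order then supplies $n$ independent draws proportional to $(U_i)$, and $n$ proportional to $(V_i)$. Mixing in the rows $h_j$, whose weights are known, simulates the observations. This procedure does not depend on the prior, so $\tau=o(1)$ in (9).

**The value under prior 0.** By the law of large numbers, $w$ and $w'$ are within total variation distance $\eta$ with probability tending to one. Take a maximal coupling $\pi$ and $Q=\mathrm{Id}$. The loss is at most $\eta$, and $I(\rho)=\log k$. The term $I(\pi)$ is at most the Shannon entropy of $w$, hence at most $\log(2k)+(1-b)\log N$. Since $\log k\sim\log\log n$, for large $n$ we get
$$\mathrm{COOT}_\epsilon\le c_0:=\tfrac12\big((1-b)a+b\big)+2\eta .$$

**The value under prior 1.** With probability tending to one, $\sum_i\min\{w(z_i),w'(z_i)\}\le2\eta$ and every $z_i$ has both weights at most $2\Lambda/N$. Work on this event and fix any $\pi$.

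Consider first the terms of the sum in (10) that involve at least one $z_i$. If $Q$ is a permutation matrix, the pairs $(z_i,z_i)$ have total mass at most $2\eta$. The pairs that involve an index in $E_Q$ have total mass at most $8k\Lambda/N$. All other pairs satisfy $\langle x,Qx'\rangle\le\eta k$. These terms therefore sum to at most $4\eta$ for large $n$. By linearity and Birkhoff's theorem, the same bound holds for every doubly stochastic $Q$.

Consider next the pairs $(h_j,h_{j'})$, which have total mass at most $b$. Write $Q=Q_0+Q_1$, where $Q_1$ keeps the entries larger than $\eta^2$. Let $\psi$ be the $\rho$-mass of these entries. The contribution of $Q_1$ is at most $b\psi$. Since $w'(h_j)\le1/k$ and $\|Q_0\|_F^2\le\eta^2k$, the contribution of $Q_0$ is at most
$$\frac1k\sum_j\frac{\|Q_0h_j\|}{\sqrt k}\le\frac{\|Q_0\|_F}{\sqrt k}\le\eta .$$

The density of $\rho$ is $kQ$, so $I(\rho)\ge\psi\log(\eta^2k)-1$. As $\epsilon_2\to0$, this gives $\epsilon_2I(\rho)\ge b\psi/2-o(1)$. Every pair of couplings thus satisfies, for large $n$,
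$$J_\epsilon(\pi,\rho)\ge\tfrac12-\tfrac12(5\eta+b\psi)+\tfrac12b\psi-o(1)\ge c_1:=\tfrac12-3\eta .$$

Finally, $c_1-c_0=(1-a)(1-b)/2-5\eta$. Apply (9) and let $\eta\to0$. ∎

## B Proofs from Section 4

Throughout this section, $\beta=1/(2\varepsilon)$.

### B.1 Proof of Proposition 4

Let the points be $(u_t)_{t\in T}$ and $(u'_{t'})_{t'\in T'}$, with weights $v,v'$. By the scaling form of entropic plans [21, Proposition 4.3], there are positive functions $f,g$ with
$$q_\rho(t,t')=f(t)\,g(t')\,e^{-\|u_t-u'_{t'}\|^2/\varepsilon}.$$
For a vector $y$, set $f_y(t)=f(t)e^{(\|y\|^2-2\langle y,u_t\rangle)/\varepsilon}$ and $g_y(t')=g(t')e^{2\langle y,u'_{t'}\rangle/\varepsilon}$. Then
$$q_\rho(t,t')=f_y(t)\,g_y(t')\,e^{-\|u_t-u'_{t'}-y\|^2/\varepsilon}.$$

Let $Q_{A,B}$ be the operator with kernel $q_\rho\mathbf 1_{A\times B}$. Shrinking $A$ or $B$ does not increase its nuclear norm. The Gaussian kernel is an inner product of unit vectors, so $Q_{A,B}$ factors into two Hilbert–Schmidt operators, and
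$$\|Q_{A,B}\|_*\le\|f_y\mathbf 1_A\|_{L^2(v)}\,\|g_y\mathbf 1_B\|_{L^2(v')}\qquad\text{for every }y. \tag{11}$$

*A crude bound.* All distances are at most one. The marginal constraints thus give $f\le e^{2\beta}/\mathbb Eg$, $g\le e^{2\beta}/\mathbb Ef$ and $\mathbb Ef\,\mathbb Eg\ge1$. Taking $y=0$ in (11),
$$\|Q_{A,B}\|_*\le e^{4\beta}\sqrt{v(A)v'(B)}. \tag{12}$$
Let $m=\lceil12\beta\rceil\le7/\varepsilon$. The right side of (12) is at most one whenever $A$ or $B$ has mass at most $2^{-m}$.

*A better bound on a large sub-block.* Fix nonempty $A,B$. The function $y\mapsto\mathbb E[f_y\mathbf 1_A]\,\mathbb E[g_y\mathbf 1_B]$ tends to infinity with $\|y\|$, so it has a minimizer $y$. Draw $t$ and $t'$ independently, with probabilities proportional to $vf_y\mathbf 1_A$ and $v'g_y\mathbf 1_B$. The first-order condition reads $y=\mathbb Eu_t-\mathbb Eu'_{t'}$. Therefore $\mathbb E\|u_t-u'_{t'}-y\|^2$ is the sum of the two variances, each at most $1/4$. Jensen's inequality gives
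$$e^{-\beta}\,\mathbb E_v[f_y\mathbf 1_A]\,\mathbb E_{v'}[g_y\mathbf 1_B]\le\rho(A\times B)\le\sqrt{v(A)v'(B)}. \tag{13}$$

Let $A_1\subseteq A$ be the set where $f_y$ is at most twice its $v$-average on $A$. Let $B_1\subseteq B$ be the set where $g_y$ is at most $2m$ times its $v'$-average on $B$. Then $\|f_y\mathbf 1_{A_1}\|^2\le2\,\mathbb E_v[f_y\mathbf 1_A]^2/v(A)$, and similarly for $g_y$ with the factor $2m$. Markov's inequality, (11) and (13) yield
$$v(A\setminus A_1)\le\frac{v(A)}2,\qquad v'(B\setminus B_1)\le\frac{v'(B)}{2m},\qquad\|Q_{A_1,B_1}\|_*\le2\sqrt m\,e^\beta. \tag{14}$$

*Covering the whole matrix.* Keep $B$ fixed and start with $A=T$. Apply (14) and replace $A$ by $A\setminus A_1$. Do this $m$ times, stopping if $A$ becomes empty. The intersection $B^*$ of the resulting sets $B_1$ has at least half the mass of $B$. The remaining part of $T$ has mass at most $2^{-m}$. By (12) and (14),
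$$\|Q_{T,B^*}\|_*\le2m^{3/2}e^\beta+1 .$$
Now start with $B=T'$ and replace $B$ by $B\setminus B^*$, again at most $m$ times. Using (12) on what remains,
$$\|Q_\rho\|_*\le m(2m^{3/2}e^\beta+1)+1\le4m^{5/2}e^\beta .\qquad∎$$

### B.2 Proof of Proposition 3

**Upper bound.** The error is at most one, so we may assume $n\ge16$. Let $(\pi,\rho)$ be optimal for $\mathcal D,\mathcal D'$. View the columns of $X$ and $X'$ as vectors in $L^2(\pi)$. They lie within distance $1/2$ of the constant $1/2$, and $\rho$ is their entropic OT plan for the squared distance. Proposition 4 gives $\|Q_\rho\|_*\le\Xi:=4(7/\varepsilon)^{5/2}e^\beta$.

Up to a term that depends only on the marginals,
$$\ell(\pi,\rho)=-2\sum_{s,s'}\pi_{ss'}\,\langle X_{s\cdot},Q_\rho X'_{s'\cdot}\rangle_{L^2(v)} .$$
Partition $S'$ according to the position of $Q_\rho X'_{s'\cdot}$, using Lemma 3(2) with $r=4\Xi/\log n$. There are at most $\sqrt n$ cells. The coarsening satisfies $\chi(\bar\pi)\le\sqrt n$ and $\ell(\bar\pi,\rho)\le\ell(\pi,\rho)+8r$.

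Lemma 4 with $\gamma=n^{-1/4}$ bounds the bias of the plug-in estimator from above, and Lemma 5 bounds it from below. Its variance is at most $1/n$. Its risk is therefore at most
$$\frac{32\,\Xi}{\log n}+14H(n^{-1/4})+5\Big(\frac{\log n}{\varepsilon n}\Big)^{1/4}+n^{-1/2}=O\Big(\frac{\Xi}{\log n}\Big).$$

**Lower bound.** Let $K$ and $k$ be the smallest powers of two that are at least $e^\beta$ and $64\log n$, respectively. Then $K\le2\log n$ and $k\le128\log n$, and $K$ divides $k$. Split $k$ uniformly weighted features into $K$ equal groups. As before, we code entries by signs, and we identify a dataset with the law of its rows.

Let $\alpha$ be the uniform law on sign vectors that are constant on each group. Let $\nu$ be uniform on $\{\pm1\}^k$. For a list $z=(z_1,\dots,z_{n^2})$ of sign vectors, let $\nu_z$ be the law of the entrywise product $z_i\circ h_j$, with $i,j$ independent and uniform. Set
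$$\mu=(1-\varepsilon)\alpha+\varepsilon\nu,\qquad\mu_z=(1-\varepsilon)\alpha+\varepsilon\nu_z .$$
Both laws have the same second moment matrix $\Sigma$. Its entries are $1$ on the diagonal, $1-\varepsilon$ for distinct features in one group, and $0$ otherwise.

We compare the pair $(\mu,\mu)$ with the pair $(\mu,\mu_z)$, where the $z_i$ are independent and uniform. The observations can be coupled to agree unless an index $i$ is drawn twice. This has probability at most $1/2$, so $\tau\le1/2$ in (9).

*Reduction to a sum of exponentials.* For a sample coupling $\pi$, put $M=\mathbb E_\pi[xx'^\top]$ and $F(M)=k^{-2}\sum_{t,t'}e^{\beta M_{tt'}}$. By (10) and the Gibbs variational inequality,
$$\ell(\pi,\rho)+\varepsilon I(\rho)\ge\tfrac12-\varepsilon\log F(M),$$
with equality if $\rho_{tt'}\propto e^{\beta M_{tt'}}$. For the identity coupling of $\mu$ with itself, $M=\Sigma$, and this $\rho$ has uniform marginals. Hence
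$$\mathrm{COOT}_{(0,\varepsilon)}(\mu,\mu)\le\tfrac12-\varepsilon\log F(\Sigma),\qquad F(\Sigma)\le1+e^\beta/K\le2. \tag{15}$$
We claim that for every $z$ and every coupling of $\mu$ with $\mu_z$,
$$F(\Sigma)-F(M)\ge\frac{e^{\beta-1/2}}{64k}. \tag{16}$$

*One row cannot predict the other.* Let $(x,x')$ follow such a coupling. Extend the probability space by an event $E$ of probability $\varepsilon$ such that $x\sim\nu$ given $E$. Put
$$\Omega=\mathbb E\big[\operatorname{Cov}(x\mid x',E)\ \big|\ E\big].$$
Given $E$, the coordinates of $x$ are independent uniform signs, and $x'$ takes at most $2^K+n^2k$ values. By Pinsker's inequality,
$$k-\operatorname{tr}\Omega=\sum_t\mathbb E\big[\mathbb E[x_t\mid x',E]^2\ \big|\ E\big]\le2\sum_t\mathrm{MI}(x_t;x'\mid E)\le2\,\mathrm{MI}(x;x'\mid E)\le2\log(2^K+n^2k).$$
The right side is at most $2(4\log n+\log k)\le k/2$. Thus $\operatorname{tr}\Omega\ge k/2$, and so $\sum_t\Omega_{tt}^2\ge k/4$.

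*Proof of (16).* Let $\Gamma$ be the second moment matrix of $(x,x')\in\{\pm1\}^{2k}$. Conditioning on $E$ and on its complement gives $\Gamma=\varepsilon\Gamma_1+(1-\varepsilon)\Gamma_0$, where we take $\Gamma_0=\mathrm{Id}$ if $\varepsilon=1$. Both matrices are positive semidefinite with unit diagonal, and $\Gamma_1\succeq\Omega\oplus0$.

Write $\exp_\circ$ for the entrywise exponential. Since $\beta\varepsilon=1/2$, the Schur product theorem gives
$$\exp_\circ(\beta\varepsilon\Gamma_1)\succeq\tfrac18\,\Gamma_1\circ\Gamma_1\succeq\tfrac18\,(\Omega\circ\Omega)\oplus0 .$$
Applying it once more,
$$\exp_\circ(\beta\Gamma)\succeq\tfrac18\,\exp_\circ\big(\beta(1-\varepsilon)\Gamma_0\big)\circ\big((\Omega\circ\Omega)\oplus0\big).$$
Evaluate both quadratic forms at $(\mathbf 1_k,-\mathbf 1_k)/k$. The left side gives $2(F(\Sigma)-F(M))$. The matrix on the right has nonnegative entries and is supported on the first block. Keeping only its diagonal gives at least
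$$\frac{e^{\beta-1/2}}{8k^2}\sum_t\Omega_{tt}^2\ge\frac{e^{\beta-1/2}}{32k}.$$
This proves (16).

By (15), (16) and the inequality $\log(x/y)\ge(x-y)/x$, every $z$ satisfies
$$\mathrm{COOT}_{(0,\varepsilon)}(\mu,\mu_z)-\mathrm{COOT}_{(0,\varepsilon)}(\mu,\mu)\ge\frac{\varepsilon\,e^{\beta-1/2}}{128k}.$$
Since $k\le128\log n$, inequality (9) with $\tau=1/2$ and $\kappa=0$ completes the proof. ∎
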